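# Exact Convergence Thresholds for TD-Learning with Differential Eligibility Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine when TD-$Q(\lambda)$ with *differential eligibility vectors* (DEV) is guaranteed to converge. Melo (2011) proved convergence under a condition on two moment matrices of the features. We replace it by a weaker condition and show that the new one is exact: every pair of matrices that violates it arises in a finite problem on which the algorithm diverges. Our condition does not force $\lambda$ to approach 1 with the discount factor, and it covers common architectures that the earlier result excludes. With one weight vector per action, it yields a sharp criterion that depends on neither the transitions nor the state features. In particular, convergence holds for all $\varepsilon$-soft policies and all discount factors if and only if $\lambda\ge 1-2\varepsilon$. With lookup tables, convergence holds for all problems if and only if $\gamma(1+\sqrt2(1-\lambda))\le 1$. Finally, we give a tight bound on the bias of the learned advantage function and extend the analysis to slowly changing policies.

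## 1 Introduction

Reinforcement learning methods that estimate the *advantage function* follow one of two approaches. Most learn the value of each state together with the advantages of its actions (Baird 1993; Bhatnagar et al. 2007; Tang et al. 2023). The alternative is to remove from the update the component that all actions have in common. This is the role of the differential eligibility vectors of Melo (2011), which require no auxiliary function. The price is that the convergence guarantee of on-policy TD-learning (Tsitsiklis and Van Roy 1997) no longer applies.

To our knowledge, the only convergence result for DEV is Theorem 1 of Melo (2011), and it has three limitations. For fixed $\lambda<1$ and a discount factor close to 1, it requires the features to have almost no common component. It never applies when the features can represent a nonzero function of the state alone, which rules out lookup tables and the usual architecture with one weight vector per action. It also leaves open whether any condition is needed at all.

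In this paper we address all three limitations without changing the algorithm. We identify the weakest condition on the moment matrices that guarantees convergence (Theorem 1). We then obtain sharp thresholds for per-action architectures (Theorem 2) and for lookup tables (Theorem 3), where the algorithm can diverge even though learning is on-policy and the representation is exact. Finally, we bound the bias of the limit for every $\lambda$ and discuss the consequences for least-squares and actor-critic methods.

## 2 Background

We consider a Markov decision problem (MDP) $(\mathcal X,\mathcal A,\mathsf P,r,\gamma)$ with compact state space $\mathcal X$, a finite set $\mathcal A$ of $m$ actions, bounded rewards and $0\le\gamma<1$. A stationary policy $\pi$ has value functions $\mathsf V^\pi$ and $\mathsf Q^\pi$, and advantage function $\mathsf A^\pi=\mathsf Q^\pi-\mathsf V^\pi$.

As in (Melo 2011), the state chain $\mathsf P_\pi$ is geometrically ergodic with invariant measure $\mu$. That is, $\|\mathsf P_\pi^t(x,\cdot)-\mu\|_{TV}\le R(x)q^t$ for some $q<1$ and some finite function $R$. We write $\mu_\pi$ for the stationary law of the state-action pair, and $\langle\cdot,\cdot\rangle_\pi$, $\|\cdot\|_\pi$ and $\mathrm{sd}(\cdot)$ for the associated inner product, norm and standard deviation.

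Every function $f$ on $\mathcal X\times\mathcal A$ is the orthogonal sum of a *common* and a *differential* component,

$$\bar f(x)=\sum_a\pi(x,a)f(x,a),\qquad \tilde f=f-\bar f .$$

We define $(\mathsf Pf)(x,a)=\mathbb E_{Y\sim\mathsf P_a(x)}[\bar f(Y)]$. Then $\mathsf Pf=\mathsf P\bar f$. Moreover, $\|\mathsf Pf\|_\pi\le\|f\|_\pi$, by Jensen's inequality and stationarity.

### TD-Learning with DEV

Let $\boldsymbol\phi:\mathcal X\times\mathcal A\to\mathbb R^n$ be bounded, let $\hat{\mathsf Q}(\boldsymbol\theta)=\boldsymbol\phi^\top\boldsymbol\theta$, and let $\boldsymbol\psi=\boldsymbol\phi-\bar{\boldsymbol\phi}$. For $0\le\lambda\le1$, TD-$Q(\lambda)$ with DEV processes a trajectory of $\pi$ through the updates

$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha_t\delta_t\mathbf z_t,\qquad \mathbf z_{t+1}=\gamma\lambda\mathbf z_t+\boldsymbol\psi_{t+1},\tag{1}$$

where $\delta_t=r_t+(\gamma\boldsymbol\phi_{t+1}-\boldsymbol\phi_t)^\top\boldsymbol\theta_t$. The subscript $t$ on $r$, $\boldsymbol\phi$ and $\boldsymbol\psi$ denotes evaluation at $(X_t,A_t)$, and $\mathbf z_0$ is either $\mathbf 0$ or $\boldsymbol\psi_0$. Throughout, the step-sizes are deterministic and nonnegative, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. They need not be monotone.

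Let $\boldsymbol\Gamma_\pi=\mathbb E_{\mu_\pi}[\boldsymbol\psi\boldsymbol\psi^\top]$ and $\boldsymbol\Sigma_\pi=\mathbb E_{\mu_\pi}[\boldsymbol\phi\boldsymbol\phi^\top]$. Melo's theorem states that (1) converges with probability 1 (w.p.1) if

$$\boldsymbol\Gamma_\pi>\bar\gamma^2\boldsymbol\Sigma_\pi,\qquad \bar\gamma=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.\tag{2}$$

### Mean Dynamics

We abbreviate $\rho=\gamma\lambda$ and $d=\gamma(1-\lambda)$, and let

$$\mathbf L=d\sum_{k\ge0}\rho^k\mathsf P^{k+1},\qquad\text{so that}\qquad I-\mathbf L=(I-\rho\mathsf P)^{-1}(I-\gamma\mathsf P).$$

The TD-$Q$ operator is $\mathbf H^{(\lambda)}f=(I-\rho\mathsf P)^{-1}r+\mathbf Lf$.

The update (1) has the form $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha_t(\mathbf b_t-\mathbf M_t\boldsymbol\theta_t)$, with $\mathbf M_t=\mathbf z_t(\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t+1})^\top$ and $\mathbf b_t=\mathbf z_tr_t$. In the stationary regime $\mathbf z_t=\sum_{k\ge0}\rho^k\boldsymbol\psi_{t-k}$. Since $r=(I-\gamma\mathsf P)\mathsf Q^\pi$, the stationary means of $\mathbf M_t$ and $\mathbf b_t$ are

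$$\mathbf M=\langle\boldsymbol\psi,(I-\mathbf L)\boldsymbol\phi^\top\rangle_\pi,\qquad \mathbf b=\langle\boldsymbol\psi,(I-\mathbf L)\mathsf Q^\pi\rangle_\pi.\tag{3}$$

The equation $\mathbf M\boldsymbol\theta^*=\mathbf b$ is the fixed-point relation of Melo (2011),

$$\boldsymbol\Gamma_\pi\boldsymbol\theta^*=\langle\boldsymbol\psi,\mathbf H^{(\lambda)}\hat{\mathsf Q}(\boldsymbol\theta^*)\rangle_\pi.\tag{4}$$

Let $\mathcal W$ be the range of $\boldsymbol\Gamma_\pi$. Since $\boldsymbol\psi\in\mathcal W$ almost everywhere, $\mathcal W$ contains $\mathbf b$ and the range of $\mathbf M$.

We say that the algorithm *converges* if, for every initial state and every $\boldsymbol\theta_0$, the iterates converge w.p.1 to a solution of (4). We say that it *diverges* if, whenever $\sup_t\alpha_t$ is small enough, $\sup_t\|\boldsymbol\theta_t\|=\infty$ w.p.1 for Lebesgue-almost every $\boldsymbol\theta_0$. A *finite problem* is one in which $\mathcal X$ is finite and $\mu_\pi$ is everywhere positive.

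## 3 Convergence Thresholds for DEV

In this section we first identify the exact condition on the moments of the features. We then turn to two architectures for which (2) always fails.

### An Exact Moment Condition

Our results involve the constants

$$\kappa=\frac{\gamma(1-\lambda)}{\sqrt{1-\gamma^2\lambda^2}},\qquad \hat\gamma^2=\frac{\kappa^2}{1+\kappa^2}=\frac{\gamma^2(1-\lambda)^2}{1-\gamma^2+2\gamma^2(1-\lambda)}.\tag{5}$$

The following example shows where they come from.

**Example 1.** Let $\mathcal X=\mathcal A=\{-1,1\}$, let action $a$ lead to state $a$, and let $\pi(x,a)=(1+\rho xa)/2$. Then $\mu$ is uniform and the mean action at $x$ is $\rho x$. For $\beta\ge0$, take the single feature

$$\phi(x,a)=\frac{a-\rho x}{\sqrt{1-\rho^2}}+\beta x .$$

Its first term is $\psi$, so $\Gamma_\pi=1$ and $\Sigma_\pi=1+\beta^2$. We have $\mathsf P^{k+1}\phi=\beta\rho^ka$, and hence $\mathbf L\phi=d\beta a/(1-\rho^2)$. Since $\langle\psi,a\rangle_\pi=\sqrt{1-\rho^2}$,

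$$\mathbf M=1-\kappa\beta .$$

For $\gamma=0.99$ and $\lambda=0.9$, the mean dynamics are stable up to $\beta\approx4.6$, whereas (2) holds only up to $\beta\approx0.46$. ◇

This example turns out to be the worst case. Let $\mathbf C_\pi$ and $\boldsymbol\Sigma^\circ_\pi=\boldsymbol\Gamma_\pi+\mathbf C_\pi$ be the covariance matrices of $\bar{\boldsymbol\phi}$ and $\boldsymbol\phi$, respectively.

**Theorem 1.** *Fix $\gamma$ and $\lambda$.*

*(a) TD-$Q(\lambda)$ with DEV converges if*

$$\boldsymbol\theta^\top\boldsymbol\Gamma_\pi\boldsymbol\theta>\hat\gamma^2\,\boldsymbol\theta^\top\boldsymbol\Sigma^\circ_\pi\boldsymbol\theta\quad\text{for all nonzero }\boldsymbol\theta\in\mathcal W.\tag{6}$$

*If $\boldsymbol\Gamma_\pi$ is invertible, if $X_0\sim\mu$, or if the problem is finite, the limit is the unique solution of (4) in $\boldsymbol\theta_0+\mathcal W$.*

*(b) Let $0\le\boldsymbol\Gamma\le\boldsymbol\Sigma$ be any symmetric matrices that violate (6) when used in place of $\boldsymbol\Gamma_\pi$ and $\boldsymbol\Sigma_\pi^\circ$. There is a finite problem with $\boldsymbol\Gamma_\pi=\boldsymbol\Gamma$ and $\boldsymbol\Sigma_\pi=\boldsymbol\Sigma^\circ_\pi=\boldsymbol\Sigma$ on which the algorithm diverges.*

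*Proof.* We describe the idea here and give the full argument in Appendix A. The function $\mathbf Lf$ depends only on the common component of $f$, while the update sees only the differential component of $\mathbf Lf$. We show that this part of $\mathbf L$ has norm at most $\kappa$, so that (6) makes $\mathbf M$ positive definite on $\mathcal W$. The converse uses independent copies of Example 1. □

We make three observations. First, (2) implies (6). Indeed, $\boldsymbol\Sigma_\pi^\circ\le\boldsymbol\Sigma_\pi$, and the last denominator in (5) exceeds $(1-\gamma\lambda)^2$ by $\gamma^2(1-\lambda^2)+2\gamma\lambda(1-\gamma)$. Thus $\hat\gamma<\bar\gamma$ unless both vanish.

Secondly, the two conditions behave differently for long horizons. For fixed $\lambda<1$ we have $\bar\gamma^2\to1$ as $\gamma\to1$, whereas

$$\hat\gamma^2<\frac{1-\lambda}{2}\quad\text{for all }\gamma,\qquad \lim_{\gamma\to1}\hat\gamma^2=\frac{1-\lambda}2.\tag{7}$$

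If $\boldsymbol\Gamma_\pi=c\,\boldsymbol\Sigma_\pi$ with $0<c<1$ fixed, condition (2) requires $1-\lambda=O(1-\gamma)$. Condition (6) holds for every $\lambda\ge1-2c$, whatever the discount factor.

Thirdly, (6) allows $\boldsymbol\Gamma_\pi$ to be singular. For instance, the single-state example of Melo (2011) has a constant feature and violates (2), but it satisfies (6) for every $\lambda$ because $\mathbf C_\pi=0$.

### One Weight Vector per Action

A standard architecture (Lagoudakis and Parr 2003) starts from bounded state features $\boldsymbol\chi(x)$ and sets $\hat{\mathsf Q}(x,a,\boldsymbol\theta)=\boldsymbol\chi(x)^\top\boldsymbol\theta^{a}$, with a separate block $\boldsymbol\theta^a$ for each action. In this case convergence can be certified without knowing $\mathsf P$, $\mu$ or $\boldsymbol\chi$. For a positive distribution $p$ on $\mathcal A$, let

$$D(p)=\frac1{m^2}\sum_a\frac1{p_a}.$$

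This quantity equals 1 for the uniform distribution and is larger otherwise.

**Theorem 2.** *Consider the architecture with one weight vector per action.*

*(a) If $D(\pi(x,\cdot))\le D^*$ for all $x$ and $\hat\gamma^2D^*<1$, the algorithm converges, for any state features.*

*(b) If $\hat\gamma^2D(p)>1$, there is a finite problem with a single state feature and $\pi(x,\cdot)\equiv p$ on which the algorithm diverges.*

*Proof.* See Appendix A. □

A policy is $\varepsilon$-soft, for $0<\varepsilon\le1$, if $\pi(x,a)\ge\varepsilon/m$ everywhere. Such a policy has $D\le1/\varepsilon$, while an $\varepsilon$-greedy policy with one greedy action has $D\ge(m-1)/(m\varepsilon)$. By (7) and Theorem 2, *the per-action architecture converges for all MDPs, discount factors, state features and $\varepsilon$-soft policies if and only if*

$$\lambda\ge1-2\varepsilon .$$

### Lookup Tables

A lookup table has one indicator feature for each state-action pair. It represents $\mathsf Q^\pi$ exactly, so one might expect convergence without any restriction on the policy. The next result shows when this is so.

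**Theorem 3.** *With a lookup table, the algorithm converges on every finite problem if and only if*

$$\gamma\big(1+\sqrt2\,(1-\lambda)\big)\le1 .\tag{8}$$

*If (8) fails, it diverges on some finite problem. With two actions it converges for all $\gamma$ and $\lambda$. With three actions it can diverge whenever $\gamma(1+(1-\lambda)/3)>1$.*

*Proof.* See Appendix A. □

For $\lambda=0$, the critical discount factor is therefore $\sqrt2-1$.

### Quality of the Limit

Let $\Pi_{\mathcal G}$ be the orthogonal projection onto the span of the components of $\boldsymbol\psi$. Melo (2011, Proposition 2) showed that $\boldsymbol\psi^\top\boldsymbol\theta^*=\Pi_{\mathcal G}\mathsf A^\pi$ when $\lambda=1$. We extend this result to all $\lambda$.

Let $\beta_\pi$ be the least $\beta\ge0$ such that $\boldsymbol\theta^\top\mathbf C_\pi\boldsymbol\theta\le\beta^2\boldsymbol\theta^\top\boldsymbol\Gamma_\pi\boldsymbol\theta$ on $\mathcal W$. By (5), condition (6) is equivalent to $\kappa\beta_\pi<1$.

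**Proposition 4.** *Assume (6), let $\boldsymbol\theta^*$ solve (4), and let $\boldsymbol\theta_{\mathsf A}$ be the vector in $\boldsymbol\theta^*+\mathcal W$ with $\boldsymbol\psi^\top\boldsymbol\theta_{\mathsf A}=\Pi_{\mathcal G}\mathsf A^\pi$. Then*

$$\|\boldsymbol\psi^\top\boldsymbol\theta^*-\Pi_{\mathcal G}\mathsf A^\pi\|_\pi\le\frac{\kappa}{1-\kappa\beta_\pi}\,\mathrm{sd}\big(\mathsf V^\pi-\bar{\boldsymbol\phi}^\top\boldsymbol\theta_{\mathsf A}\big).$$

*The constant is attained for all $\gamma$, $\lambda$ and $\beta_\pi$ with $\kappa\beta_\pi<1$.*

*Proof.* See Appendix A. □

## 4 Applications of the Thresholds

We now consider the two uses of DEV proposed by Melo (2011).

### Least-Squares TD(λ) with DEV

LSTDQ with DEV estimates $\mathbf M$ and $\mathbf b$ and solves the resulting linear system, so its sensitivity to estimation errors is governed by the inverse of $\mathbf M$. The proof of Theorem 1 gives

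$$\boldsymbol\theta^\top\mathbf M\boldsymbol\theta\ge(1-\kappa\beta_\pi)\,\boldsymbol\theta^\top\boldsymbol\Gamma_\pi\boldsymbol\theta,\qquad\boldsymbol\theta\in\mathcal W.\tag{9}$$

Note that $\kappa^2\le(1-\lambda)/(1+\lambda)$. Hence, if $\beta_\pi^2(1-\lambda)<1+\lambda$, the inverse of $\mathbf M$ on $\mathcal W$ is bounded uniformly in $\gamma$, and so is the constant in Proposition 4.

### Natural Actor-Critic with DEV

Melo (2011) suggested an incremental actor-critic method on two time-scales. Its critic must follow a policy that changes at every step, and condition (6) suffices for this purpose.

Let $\mathcal X$ be finite, and suppose that the uniform policy induces an irreducible and aperiodic chain. Let $\mathcal P$ be a compact set of everywhere positive policies. All of them have the same space $\mathcal W$, spanned by the differences $\boldsymbol\phi(x,a)-\boldsymbol\phi(x,a')$. At time $t$, an actor selects $\pi_t\in\mathcal P$ as a function of the history. This policy is used both to draw $A_t$ and to compute $\boldsymbol\psi_t$.

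**Proposition 5.** *Suppose that every policy in $\mathcal P$ satisfies (6), and that $\|\pi_{t+1}-\pi_t\|_\infty\le\eta_t\alpha_t$ for a deterministic sequence $\eta_t\to0$. Then $\boldsymbol\theta_t-\boldsymbol\theta^*(\pi_t)\to0$ w.p.1, where $\boldsymbol\theta^*(\pi)$ is the solution of (4) in $\boldsymbol\theta_0+\mathcal W$ for the policy $\pi$.*

*Proof.* See Appendix A. □

With one weight vector per action and $\lambda\ge1-2\varepsilon$, we may take $\mathcal P$ to be the set of all $\varepsilon$-soft policies. For a softmax actor with features $\boldsymbol\phi$, the vector $\boldsymbol\psi$ is the score of the policy and $\boldsymbol\Gamma_\pi$ is its Fisher matrix under $\mu$. Proposition 4 then bounds, in the Fisher norm, the distance from the critic's target to the natural gradient direction $\boldsymbol\theta_{\mathsf A}$.

## 5 Discussion

In this paper we replaced the sufficient condition of Melo (2011) by an exact one, and derived sharp thresholds for two architectures outside its scope. The thresholds are exact in the worst case over each class of problems. A particular MDP may well be stable beyond them.

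Our analysis is complementary to recent work on related algorithms. Wang and Zhang (2024) allow linearly dependent features in ordinary TD-learning, where the degenerate directions do not affect the value estimate. With DEV, directions in the kernel of $\boldsymbol\Gamma_\pi$ can affect both the estimate and the limit. Sakha, Kamalapurkar, and Meyn (2026) obtain conditioning that is uniform in $\gamma$ by subtracting a scalar baseline from the TD-error, while keeping the usual eligibility vectors. Lee (2026) and Saha et al. (2026) analyze tabular methods that separate values from advantages and explicitly learn both. Despite its name, the differential TD-learning studied by Blaser, Wang, and Zhang (2026) is a different algorithm, designed for average rewards. None of these results covers (1).

Some questions remain open. We have not settled the boundary case $\hat\gamma^2D(p)=1$ of Theorem 2, nor the exact tabular threshold for a fixed number $m\ge3$ of actions. Proposition 5 concerns only the critic, and the behavior of the actor under the bias in Proposition 4 requires a separate analysis.

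## A Proofs

### The Differential Component of $\mathbf L$

For a bounded function $f$, let $h=\sum_{k\ge0}\rho^k\mathsf P^{k+1}f$, so that $\mathbf Lf=dh$. Since $\mathsf P$ depends only on common components, $h$ is the unique bounded solution of

$$h=\mathsf Pg,\qquad g=\bar f+\rho\bar h.\tag{10}$$

The next lemma is an operator form of the classical fact that action-centered terms at different times are uncorrelated, familiar from likelihood-ratio gradient estimation (see, e.g., Baxter and Bartlett 2001).

**Lemma 6.** *For every bounded $f$, $\ \|\widetilde{\mathbf Lf}\|_\pi\le\kappa\,\mathrm{sd}(\bar f)$.*

*Proof.* Since $\mathbf L$ maps constants to constants, we may assume that $f$ has mean zero. By (10), $\|\tilde h\|_\pi^2+\|\bar h\|_\pi^2=\|h\|^2_\pi\le\|\bar f+\rho\bar h\|_\pi^2$. Therefore

$$\|\tilde h\|_\pi^2\le\max_{y\ge0}\big[(\|\bar f\|_\pi+\rho y)^2-y^2\big]=\frac{\|\bar f\|_\pi^2}{1-\rho^2}.$$

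Multiplying by $d^2$ gives the result. □

### From the Mean Dynamics to the Algorithm

This subsection uses standard techniques: the pathwise o.d.e. method (Kushner and Clark 1978; Kouritzin 1996) and the martingale decomposition of McLeish (1975). We include the proofs because we need non-monotone step-sizes, singular $\boldsymbol\Gamma_\pi$, and divergence as well as convergence.

Given $T>0$, divide time into blocks by letting $t_0=0$ and letting $t_{j+1}$ be the least $l$ with $\sum_{t=t_j}^{l-1}\alpha_t\ge T$. The sum of the step-sizes in block $j$ tends to $T$. A bounded sequence $\{\mathbf G_t\}$ *averages to* $\mathbf G$ if, for every $T$,

$$\max_{t_j\le l\le t_{j+1}}\Big\|\sum_{t=t_j}^{l-1}\alpha_t(\mathbf G_t-\mathbf G)\Big\|\to0\quad\text{as }j\to\infty.\tag{11}$$

This holds if $\sum_t\alpha_t(\mathbf G_t-\mathbf G)$ converges. It is unaffected by adding to $\mathbf G_t$ a sequence that tends to zero.

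**Lemma 7.** *From any initial state, w.p.1, the sequences $\mathbf M_t$ and $\mathbf b_t$ average to $\mathbf M$ and $\mathbf b$, and $\boldsymbol\psi_t\in\mathcal W$ for all large $t$.*

*Proof.* Consider first the two-sided stationary chain, with stationary $\mathbf z_t$. Let $\xi_t$ be an entry of $\mathbf M_t-\mathbf M$ or of $\mathbf b_t-\mathbf b$. Let $\mathcal F_t$ be generated by the state-action pairs up to time $t+1$.

For a geometrically ergodic chain, $\int\|\mathsf P_\pi^k(x,\cdot)-\mu\|_{TV}\,\mu(dx)$ decays geometrically in $k$ (Nummelin and Tuominen 1982). Keeping only the $\lfloor k/2\rfloor$ most recent terms of $\mathbf z_t$ changes $\xi_t$ by a geometrically small amount. What remains is a bounded function of the trajectory after time $t-\lfloor k/2\rfloor$. By the Markov property, there are therefore constants $K$ and $q<1$ with

$$\|\mathbb E[\xi_t\mid\mathcal F_{t-k}]\|_{L^2}\le Kq^k,\qquad k\ge0.$$

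It follows that $\xi_t=\sum_{k\ge0}\xi_{t,k}$, where $\xi_{t,k}=\mathbb E[\xi_t\mid\mathcal F_{t-k}]-\mathbb E[\xi_t\mid\mathcal F_{t-k-1}]$. For each $k$, these are martingale differences in $t$, with norm at most $Kq^k$. The inequalities of Doob and Minkowski give

$$\Big\|\sup_{l\ge i}\Big|\sum_{t=i}^l\alpha_t\xi_t\Big|\Big\|_{L^2}\le\frac{2K}{1-q}\Big(\sum_{t\ge i}\alpha_t^2\Big)^{1/2}\to0\quad\text{as }i\to\infty.$$

Thus $\sum_t\alpha_t\xi_t$ converges w.p.1. In the stationary chain we also have $\boldsymbol\psi_t\in\mathcal W$ for all $t$, w.p.1.

Changing $\mathbf z_0$, or finitely many state-action pairs, changes $\mathbf M_t$ and $\mathbf b_t$ by sequences that tend to zero. The event in the lemma is therefore a tail event. Its probability from state $x$ differs from its stationary probability by at most $\|\mathsf P_\pi^t(x,\cdot)-\mu\|_{TV}$ for every $t$, and so equals 1. □

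**Lemma 8.** *Consider a recursion $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha_t(\mathbf b_t-\mathbf M_t\boldsymbol\theta_t)$ with bounded coefficients, and fix $T$. Suppose that (11) holds for $\mathbf G_t=(\mathbf M_t,\mathbf b_t)$, with $\mathbf G$ replaced in block $j$ by uniformly bounded pairs $(\mathbf M^j,\mathbf b^j)$. Let $\boldsymbol\vartheta^j$ solve $\dot{\boldsymbol\vartheta}=\mathbf b^j-\mathbf M^j\boldsymbol\vartheta$ with $\boldsymbol\vartheta^j(0)=\boldsymbol\theta_{t_j}$. Then, uniformly over $t_j\le l\le t_{j+1}$,*

$$\|\boldsymbol\theta_l-\boldsymbol\vartheta^j(\tau_l)\|\le o(1)\,(1+\|\boldsymbol\theta_{t_j}\|),\qquad\tau_l=\sum_{t=t_j}^{l-1}\alpha_t .$$

*If all $\mathbf b_t$ and $\mathbf b^j$ vanish, the bound is $o(1)\|\boldsymbol\theta_{t_j}\|$.*

*Proof.* Appending a constant coordinate to $\boldsymbol\theta_t$ reduces the claim to the homogeneous case. Let $\mathbf Y_l$ be the ordered product of the matrices $I-\alpha_t\mathbf M_t$ over $t_j\le t<l$, and let $\mathbf Z_l=e^{-\tau_l\mathbf M^j}$. With sums over the same range,

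$$\mathbf Y_l-\mathbf Z_l=-\sum_t\alpha_t\mathbf M_t(\mathbf Y_t-\mathbf Z_t)-\sum_t\alpha_t(\mathbf M_t-\mathbf M^j)\mathbf Z_t+O\Big(\sum_t\alpha_t^2\Big).$$

The norm and total variation of $\mathbf Z_t$ over a block are bounded uniformly in $j$. Summation by parts and (11) then show that the second sum is $o(1)$. The discrete Gronwall inequality gives $\max_l\|\mathbf Y_l-\mathbf Z_l\|\to0$. □

**Lemma 9.** *(a) If all eigenvalues of $\mathbf M$ on $\mathcal W$ have positive real part, the algorithm converges, with the limit described in Theorem 1(a).*

*(b) In a finite problem, the algorithm diverges if $\mathbf M$ has an eigenvalue with negative real part, or if $\mathbf b\notin\mathbf M\mathcal W$.*

*Proof.* Fix a trajectory with the properties in Lemma 7, and let $\mathbf J$ be the orthogonal projection onto $\mathcal W^\perp$.

(a) Since $\mathbf J\boldsymbol\psi_t=0$ eventually, $\mathbf J\mathbf z_t$ decays geometrically. By Cauchy–Schwarz, $\sum_{i<t}\alpha_i=O(\sqrt t)$, so $\|\boldsymbol\theta_t\|$ and $|\delta_t|$ are at most $e^{O(\sqrt t)}$. Hence $\mathbf J\boldsymbol\theta_t$ converges to some $\boldsymbol\theta^\perp$. In the three cases listed in Theorem 1(a), $\mathbf J\mathbf z_t=0$ for all $t$ w.p.1, and so $\boldsymbol\theta^\perp=\mathbf J\boldsymbol\theta_0$.

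As $\mathbf M$ is invertible on $\mathcal W$, equation (4) has a unique solution $\boldsymbol\theta^*$ in $\boldsymbol\theta^\perp+\mathcal W$. The vector $\mathbf e_t=(I-\mathbf J)(\boldsymbol\theta_t-\boldsymbol\theta^*)$ follows a recursion on $\mathcal W$ with coefficients

$$(I-\mathbf J)\mathbf M_t\qquad\text{and}\qquad(I-\mathbf J)\big(\mathbf b_t-\mathbf M_t\boldsymbol\theta^*-\mathbf M_t(\mathbf J\boldsymbol\theta_t-\boldsymbol\theta^\perp)\big).$$

These average to $\mathbf M$ and $\mathbf 0$. Choose $T$ such that $\|e^{-T\mathbf M}\|\le1/2$ on $\mathcal W$. Lemma 8 gives $\|\mathbf e_{t_{j+1}}\|\le(1/2+o(1))\|\mathbf e_{t_j}\|+o(1)$, so $\mathbf e_{t_j}\to0$. The same lemma, applied within the blocks, gives $\mathbf e_t\to0$.

(b) Suppose first that some eigenvalue has negative real part. Write $\mathbb R^n=\mathcal U\oplus\mathcal S$, where $\mathcal U$ is the invariant subspace for all such eigenvalues and $\mathcal S$ is that for the others. For large $T$, the map $e^{-T\mathbf M}$ multiplies lengths by at least $K_1$ on $\mathcal U$ and by at most $K_2$ on $\mathcal S$, with $K_1>\max(1,K_2)$.

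By Lemma 8, the homogeneous recursion acts on block $j$ as $e^{-T\mathbf M}+o(1)$. For large $j$, this map preserves the cone $\{\|\mathbf y_{\mathcal S}\|\le\|\mathbf y_{\mathcal U}\|\}$, and on that cone it multiplies $\|\mathbf y_{\mathcal U}\|$ by at least $(1+K_1)/2$. If $\sup_t\alpha_t$ is small, every $I-\alpha_t\mathbf M_t$ is invertible. Some initial vector then reaches a nonzero point of the cone at such a block, and generates an unbounded solution.

Two runs of (1) differ by a solution of the homogeneous recursion. The vectors $\boldsymbol\theta_0$ with bounded iterates therefore lie in a proper affine subspace, and Fubini's theorem gives divergence.

Suppose now that $\mathbf b\notin\mathbf M\mathcal W$. Choose $\mathbf y$ orthogonal to $\mathbf M\mathcal W$ with $\mathbf y^\top\mathbf b\ne0$. For almost every $\boldsymbol\theta_0$, the number $v=\mathbf y^\top(\mathbf b-\mathbf M\boldsymbol\theta_0)$ is nonzero. Both the iterates and the o.d.e. solutions in Lemma 8 remain in $\boldsymbol\theta_0+\mathcal W$, where $\mathbf y^\top(\mathbf b-\mathbf M\boldsymbol\theta)=v$. If the iterates were bounded, Lemma 8 would give $\mathbf y^\top(\boldsymbol\theta_{t_{j+1}}-\boldsymbol\theta_{t_j})\to Tv\ne0$, a contradiction. □

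### The Moment Condition (Theorem 1)

(a) For $\boldsymbol\theta\in\mathcal W$, let $f=\boldsymbol\phi^\top\boldsymbol\theta$. Then $\|\tilde f\|_\pi^2=\boldsymbol\theta^\top\boldsymbol\Gamma_\pi\boldsymbol\theta$ and $\mathrm{sd}(\bar f)\le\beta_\pi\|\tilde f\|_\pi$. By (3) and Lemma 6,

$$\boldsymbol\theta^\top\mathbf M\boldsymbol\theta=\|\tilde f\|_\pi^2-\langle\tilde f,\widetilde{\mathbf Lf}\rangle_\pi\ge(1-\kappa\beta_\pi)\|\tilde f\|_\pi^2 .$$

This is (9). Under (6), the right side is positive for $\boldsymbol\theta\ne0$, so Lemma 9(a) applies.

(b) After an orthogonal change of coordinates, the range of $\boldsymbol\Gamma$ is $\mathbb R^k\times\{0\}$. Let $\mathbf C=\boldsymbol\Sigma-\boldsymbol\Gamma$, and partition both matrices accordingly. Simultaneous diagonalization gives an invertible $k\times k$ matrix $\mathbf S$ with

$$\boldsymbol\Gamma_{11}=\mathbf S\mathbf S^\top,\qquad\mathbf C_{11}=\mathbf S\,\mathrm{diag}(\beta_i^2)\,\mathbf S^\top,\qquad\beta_1\ge\dots\ge\beta_k\ge0 .$$

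Since (6) fails, $\kappa\beta_1\ge1$.

Take $n$ independent copies of the MDP and policy of Example 1, so that $\mathcal X=\mathcal A=\{-1,1\}^n$. For $i\le k$, let $f_i$ be the feature of copy $i$ with parameter $\beta_i$. Define the first $k$ features by $\boldsymbol\phi^{(1)}=\mathbf S(f_1,\dots,f_k)^\top$. Define the remaining ones by

$$\boldsymbol\phi^{(2)}=\mathbf C_{21}\mathbf C_{11}^{+}\bar{\boldsymbol\phi}^{(1)}+(\mathbf C_{22}-\mathbf C_{21}\mathbf C_{11}^+\mathbf C_{12})^{1/2}(x_{k+1},\dots,x_n)^\top,$$

where $^+$ denotes the pseudo-inverse. The square root exists, and $\mathbf C_{21}\mathbf C_{11}^+\mathbf C_{11}=\mathbf C_{21}$, because $\mathbf C\ge0$. All features have mean zero, and $\boldsymbol\phi^{(2)}$ does not depend on the action. Thus $\boldsymbol\Gamma_\pi=\boldsymbol\Gamma$ and $\mathbf C_\pi=\mathbf C$.

By independence and Example 1, the restriction of $\mathbf M$ to $\mathcal W$ is the symmetric matrix $\mathbf S\,\mathrm{diag}(1-\kappa\beta_i)\,\mathbf S^\top$. If $\kappa\beta_1>1$, it has a negative eigenvalue. If $\kappa\beta_1=1$, take $r=\tilde f_1$. Then $\mathsf Pr=0$, so $\mathbf b=\langle\boldsymbol\psi,r\rangle_\pi$ is the first column of $\mathbf S$, which does not belong to $\mathbf M\mathcal W$. In both cases Lemma 9(b) applies. □

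### One Weight Vector per Action (Theorem 2)

(a) The blocks of $\boldsymbol\psi(x,a)$ sum to zero, and hence so do those of every $\boldsymbol\theta\in\mathcal W$. The function $f=\boldsymbol\phi^\top\boldsymbol\theta$ then satisfies $\sum_af(x,a)=0$, which gives

$$\bar f(x)=-\frac1m\sum_a\tilde f(x,a)=\sum_a\pi(x,a)\Big(1-\frac1{m\pi(x,a)}\Big)\tilde f(x,a).$$

By Cauchy–Schwarz, $\bar f(x)^2\le(D^*-1)\sum_a\pi(x,a)\tilde f(x,a)^2$. Integrating, we obtain $\boldsymbol\theta^\top\boldsymbol\Sigma_\pi\boldsymbol\theta\le D^*\boldsymbol\theta^\top\boldsymbol\Gamma_\pi\boldsymbol\theta$, and (6) follows.

(b) Let $\beta=\sqrt{D(p)-1}$. By (5), the hypothesis is equivalent to $\kappa\beta>1$. Define

$$y_a=\frac1\beta\Big(1-\frac1{mp_a}\Big),\qquad u_a=\rho+\sqrt{1-\rho^2}\,y_a .$$

Under $p$, the variable $y_a$ has mean 0 and second moment 1. Thus $u_a$ has mean $\rho$ and second moment 1.

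Fix an integer $\ell$. The states are the words over $\mathcal A$ of lengths $0,\dots,\ell-1$, together with a rest state. An action is appended to the current word, except that words of length $\ell-1$ lead to the rest state. From there, under any action, the process stays or moves to the empty word with probability $1/2$ each.

With $\pi\equiv p$, this is a finite problem. Each word length has stationary probability $1/(\ell+2)$ and, given the length, the letters are independent with law $p$. Let

$$\chi(a_1\cdots a_j)=u_{a_1}\cdots u_{a_j},$$

with $\chi=1$ at the empty word and $\chi=0$ at the rest state. At each length, $\chi^2$ has mean 1. Hence $\boldsymbol\Gamma_\pi=\frac\ell{\ell+2}\mathbf F$, where $\mathbf F=\mathrm{diag}(p)-pp^\top$, and $\mathcal W$ consists of the vectors whose entries sum to zero.

Let $h=\sum_{k\ge0}\rho^k\mathsf P^{k+1}\chi$. At a word $x$ of length $j$,

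$$h(x,a)=\frac{s_j}{1-\rho^2}\,\chi(x)u_a+c_j,\qquad s_j=(1-\rho^2)\sum_{k=0}^{\ell-2-j}\rho^{2k}.$$

Here $c_j$ collects the terms after the next visit to the rest state, and depends only on $j$. Thus $\widetilde{\mathbf L\chi}(x,a)=\kappa s_j\chi(x)y_a$. The average $\bar s$ of $s_0,\dots,s_{\ell-1}$ tends to 1 as $\ell\to\infty$.

The common component of $\boldsymbol\phi^\top\boldsymbol\theta$ is $(p^\top\boldsymbol\theta)\chi$. Let $\mathbf y^\circ\in\mathcal W$ be obtained from $(y_a)$ by subtracting its arithmetic mean, which is $-\beta$. Since $\mathbf F$ annihilates constant vectors, (3) becomes

$$\mathbf M=\frac\ell{\ell+2}\,\mathbf F\,(I-\kappa\bar s\,\mathbf y^\circ p^\top).$$

On $\mathcal W$, the matrix $\mathbf F$ is positive definite, and the last factor has determinant $1-\kappa\bar s\,p^\top\mathbf y^\circ=1-\kappa\bar s\beta$. This is negative for large $\ell$. Then $\mathbf M$ has a negative real eigenvalue, and Lemma 9(b) applies. □

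### Lookup Tables (Theorem 3)

We identify $\boldsymbol\theta$ with the function $f=\boldsymbol\phi^\top\boldsymbol\theta$ and allow complex values. The space $\mathcal W$ consists of the functions with $\sum_af(x,a)=0$ for all $x$. With $h$ as in (10), equation (3) reads

$$(\mathbf Mf)(x,a)=\mu(x)\pi(x,a)\big(f(x,a)-dh(x,a)-c(x)\big),\qquad c=\bar f-d\bar h.\tag{12}$$

For a positive distribution $p$ and a complex number $s$ with $\mathrm{Re}\,s\ge0$, define

$$w_a=\frac{p_a}{s+p_a},\qquad q_a=\frac{w_a}{\sum_{a'}w_{a'}},\qquad N(p,s)=\sum_a|\gamma p_a-dq_a| .$$

Every $w_a$ has positive real part, so $q_a$ is well defined.

*Step 1: the algorithm converges if $N(\pi(x,\cdot),s)<1$ for all $x$ and $s$.* Suppose that $\mathbf Mf=-sf$, with $f\in\mathcal W$ and $\mathrm{Re}\,s\ge0$. At state $x$, evaluate $w$ and $q$ at $(\pi(x,\cdot),s/\mu(x))$. By (12),

$$f(x,a)=w_a\big(dh(x,a)+c(x)\big).$$

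Summing over $a$ gives $c(x)=-d\sum_aq_ah(x,a)$. The function $g$ in (10) equals $c+\gamma\bar h$, and so

$$g(x)=\sum_a\big(\gamma\pi(x,a)-dq_a\big)h(x,a).$$

Since $h=\mathsf Pg$, we have $|h|\le\max|g|$. Evaluating the last identity at a maximizer of $|g|$ shows that $g=0$. Then $h$, $c$ and $f$ all vanish. Hence every eigenvalue of $\mathbf M$ on $\mathcal W$ has positive real part, and Lemma 9(a) applies.

*Step 2: if $N(p,s)>1$ for some $s$, the algorithm diverges on a finite problem with $\pi\equiv p$.* By continuity we may assume that $\mathrm{Re}\,s>0$. Choose complex numbers $\zeta_a$ of modulus $1/N(p,s)<1$, with phases such that

$$\sum_a(\gamma p_a-dq_a)\zeta_a=1.\tag{13}$$

Let $\omega=e^{2\pi i/\ell}$. For large $\ell$, each $\zeta_a$ lies in the interior of the polygon whose vertices are the powers of $\omega$. Thus $\zeta_a=\sum_k\nu_a(k)\omega^k$ for a positive distribution $\nu_a$ on $\mathbb Z_\ell$. Take $\mathcal X=\mathbb Z_\ell$, and let action $a$ move $x$ to $x+k$ with probability $\nu_a(k)$. This is a finite problem with uniform $\mu$.

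Let $\bar\zeta=\sum_ap_a\zeta_a$ and $c_0=1-\gamma\bar\zeta$, and define

$$f(x,a)=w_a(d\zeta_a+c_0)\,\omega^x .$$

By (13), $c_0=-d\sum_aq_a\zeta_a$, so $\sum_af(x,a)=0$. Using $p_aw_a=p_a-sw_a$, we get

$$\bar f(x)=(d\bar\zeta+c_0)\,\omega^x=(1-\rho\bar\zeta)\,\omega^x\neq0 .$$

Therefore $g(x)=\omega^x$ and $h(x,a)=\zeta_a\omega^x$ solve (10), and $c(x)=c_0\omega^x$. Substituting in (12) gives $\mathbf Mf=-(s/\ell)f$, and Lemma 9(b) applies.

*Step 3: upper bounds on $N$.* If $d=0$, then $N=\gamma<1$, so assume that $d>0$. The arguments of the numbers $w_a$ lie in an interval shorter than a right angle. Projecting onto its bisector gives $|\sum_aw_a|>\sum_a|w_a|/\sqrt2$. Hence $N(p,s)<\gamma+\sqrt2d$, and (8) implies convergence by Step 1.

With two actions,

$$|p_1-q_1|=|p_2-q_2|=\frac{p_1p_2\,|p_1-p_2|}{|s+2p_1p_2|}\le\frac12 .$$

Thus $N(p,s)\le\rho+d\sum_a|p_a-q_a|\le\gamma<1$, and Step 1 applies again.

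*Step 4: lower bounds on $N$.* For a large integer $k$, take $k$ actions of probability $k^{-2}$, another $k^2$ actions of probability $k^{-4}$, and one action with the remaining probability. Let $s=ik^{-3}$. The weights in the first two groups are $1/(1+i/k)$ and $1/(1+ik)$, and the last weight has modulus at most 1. As $k\to\infty$,

$$\frac1k\sum_aw_a\to1-i,\qquad\frac1k\sum_a|w_a|\to2 .$$

For the last action, $p_a\to1$ and $q_a\to0$. Over the other actions, $\sum_a p_a\to0$ and $\sum_a|q_a|\to\sqrt2$. Thus $N(p,s)\to\gamma+\sqrt2d$, and Step 2 gives divergence whenever (8) fails.

With three actions and $s=0$, we have $q_a=1/3$. As $p\to(1,0,0)$, $N(p,0)\to\gamma+d/3$. Step 2 then gives the last claim. □

### Bias of the Limit (Proposition 4)

Let $\mathbf e=\boldsymbol\theta^*-\boldsymbol\theta_{\mathsf A}\in\mathcal W$ and $f=\mathsf Q^\pi-\boldsymbol\phi^\top\boldsymbol\theta_{\mathsf A}$. Since $\tilde f=\mathsf A^\pi-\Pi_{\mathcal G}\mathsf A^\pi$, we have $\langle\boldsymbol\psi,f\rangle_\pi=0$. By (3), $\mathbf M\mathbf e=-\langle\boldsymbol\psi,\mathbf Lf\rangle_\pi$. Inequality (9) and Lemma 6 give

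$$(1-\kappa\beta_\pi)\|\boldsymbol\psi^\top\mathbf e\|_\pi^2\le\mathbf e^\top\mathbf M\mathbf e\le\kappa\,\|\boldsymbol\psi^\top\mathbf e\|_\pi\,\mathrm{sd}(\bar f),$$

which proves the bound.

For equality, take Example 1 with $r(x,a)=x-\gamma a$. Then $\mathsf Q^\pi(x,a)=\mathsf V^\pi(x)=x$, so $\theta_{\mathsf A}=0$ and $\mathrm{sd}(\mathsf V^\pi)=1$. Moreover, $\mathbf b=-\kappa$, and hence $\theta^*=-\kappa/(1-\kappa\beta)$. □

### Slowly Changing Policies (Proposition 5)

We follow the usual two-time-scale approach (Borkar 1997; Konda and Tsitsiklis 2003). By compactness, all policies in $\mathcal P$ are $\varepsilon$-soft for some $\varepsilon>0$. Their transition matrices dominate $\varepsilon$ times that of the uniform policy, so they mix at a common geometric rate.

The maps $\mathbf M(\pi)$ and $\mathbf b(\pi)$ are continuous. By (9) and compactness, $\mathbf M(\pi)$ is uniformly positive definite on $\mathcal W$. Thus $\boldsymbol\theta^*(\pi)$ is bounded and uniformly continuous, and there is $T$ with $\|e^{-T\mathbf M(\pi)}\|\le1/2$ on $\mathcal W$ for all $\pi\in\mathcal P$. The iterates remain in $\boldsymbol\theta_0+\mathcal W$.

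Fix $k$, and let $\mathcal F_t$ be as in Lemma 7. The series $\sum_{t\ge k}\alpha_t(\mathbf M_t-\mathbb E[\mathbf M_t\mid\mathcal F_{t-k}])$ is a sum of $k$ martingales bounded in $L^2$, so it converges w.p.1.

Between times $t-k$ and $t+1$, the policy changes by at most a deterministic $o(1)$. Freezing it at $\pi_{t-k}$ over this interval therefore changes $\mathbb E[\mathbf M_t\mid\mathcal F_{t-k}]$ by $o(1)$. Truncating $\mathbf z_t$ as in Lemma 7 and using the common mixing rate, we obtain

$$\limsup_{t\to\infty}\big\|\mathbb E[\mathbf M_t\mid\mathcal F_{t-k}]-\mathbf M(\pi_t)\big\|\le Kq^k,$$

with $K$ and $q<1$ independent of $k$. As $k$ is arbitrary, $\mathbf M_t-\mathbf M(\pi_t)$ averages to zero w.p.1. The same holds for $\mathbf b_t-\mathbf b(\pi_t)$.

Since $\eta_t\to0$, the policy varies by $o(1)$ over block $j$. Lemma 8 thus applies with $\mathbf M^j=\mathbf M(\pi_{t_j})$ and $\mathbf b^j=\mathbf b(\pi_{t_j})$. For $\mathbf e_t=\boldsymbol\theta_t-\boldsymbol\theta^*(\pi_t)$, it gives

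$$\|\mathbf e_{t_{j+1}}\|\le\big(\tfrac12+o(1)\big)\|\mathbf e_{t_j}\|+o(1),$$

and we conclude as in Lemma 9(a). □
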